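# Difference-in-Differences with Compatible Propensity Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** The doubly robust Difference-in-Differences estimator of Callaway and Sant'Anna (2021) with not-yet-treated comparison groups fits a separate propensity score model for each group and period. We ask when these models can be correct together. Logit models can be only if, after the first adoption date, treatment timing is independent of the covariates. Otherwise the event study is inconsistent for some covariate-specific trends. We then optimize over all parametric working models. With $T$ periods, continuous covariates, and an odd number $q<T/2$ of parameters per score, the largest analytic family of adoption mechanisms on which every score is correctly specified has dimension exactly $T(q+1)/2-1$. For all $T$ and $q$ we determine this dimension up to about one group's worth of parameters. In long panels, every maximal family has scores that are ratios of linear forms, apart from a few periods at each end. We give a closed-form doubly robust estimator based on scores of this form.

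## 1 Introduction

A standard way to analyze staggered adoption is to break it into two-group, two-period Difference-in-Differences (DiD) comparisons. Callaway and Sant'Anna (2021), henceforth CS, estimate the effect $ATT(g,t)$ on group $g$ in period $t$ by comparing that group with the units not yet treated at $t$. Each comparison has its own outcome regression and its own *generalized propensity score* $p_{g,t}$. Their doubly robust (DR) estimator is consistent if one of the two is correctly specified.

With $T$ periods there are $T(T-1)/2$ such scores, but all are determined by the $T-1$ functions that describe adoption given covariates. This raises a question that does not arise with two periods. Can the working models all be right, and if so, how much selection on covariates can they accommodate?

We answer in three steps. First, we consider the logit models that CS use. We show that the DR estimand of $ATT(g,t)$ is correct for arbitrary covariate-specific trends if and only if its logit model is correct. The first two event-study coefficients both have this property only if timing after the first adoption date is independent of the covariates.

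Second, we ask what any other working model could achieve. This is our main result. We allow arbitrary models with $q$ parameters, possibly different for each $(g,t)$. They can accommodate essentially $\lceil q/2\rceil$ parameters per group and no more. For odd $q$ and long panels we find the exact maximum and describe the maximizers. In particular, giving each group its own intercept and its own coefficients on $k$ covariates requires $2k+1$ parameters per score in a long panel. No change of link function is enough.

Third, we construct an estimator from the maximizing form. It takes two least squares regressions, and its propensity score condition can hold in all comparisons at once while every group has its own coefficients.

**Recent Related Literature:** The CS estimator extends Sant'Anna and Zhao (2020). Słoczyński, Uysal and Wooldridge (2025) study its covariate-balancing versions, and Chen, Sant'Anna and Xie (2025) derive efficient estimators without parametric restrictions. Perhaps closest to our work is Deng and Kang (2026), who fit a single ordinal model for the adoption date and compute all weights from it. Their scores are compatible by construction. The same device with a multinomial logit allows group-specific coefficients, but $p_{g,t}$ then has $(T-t+1)(k+1)$ parameters. We show that $2k+1$ suffice and that fewer do not. We know of no earlier bound of this kind.

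Several of our ingredients are known. Pooling alternatives in a multinomial logit preserves its form only under equal slopes (Cramer and Ridder, 1991), and Theorem 1(ii) is a version of this fact. Incompatible working models are a recognized problem in longitudinal causal inference (Babino, Rotnitzky and Robins, 2019). Our estimator uses the idea that suitably weighted least squares is doubly robust (Kang and Schafer, 2007; Robins et al., 2007; Kline, 2011). The main bound reflects the conflict between additive and multiplicative structure found by Erdős and Szemerédi (1983); see He and Starchenko (2026) for a model-theoretic treatment in terms of dimension. The one advanced result that our proofs use is a theorem of Ax (1971).

**Organization of the paper:** Section 2 treats logit models and Section 3 treats general models. Section 4 covers estimation and inference, and Section 5 summarizes. All proofs are in the Appendix.

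## 2 Logit Working Models

### 2.1 Setup

There are $T\ge3$ periods. Let $G\in\{2,\dots,T,\infty\}$ be the period of first treatment, $G_g=\mathbf 1\{G=g\}$, $P_g=\mathbb E[G_g]$ and $R_t=\mathbf 1\{G>t\}$. Potential outcomes $Y_t(g)$ and $Y_t(0)$ have finite second moments, and $ATT(g,t)=\mathbb E[Y_t(g)-Y_t(0)\mid G=g]$. A *cell* is a pair $(g,t)$ with $2\le g\le t\le T$. Define
$$\pi_g(x)=P(G=g\mid X=x),\qquad S_t(x)=P(G>t\mid X=x).$$
The generalized propensity score and its odds are
$$p_{g,t}=\frac{\pi_g}{\pi_g+S_t},\qquad o_{g,t}=\frac{\pi_g}{S_t}.$$

**Assumption 1** (Continuous Covariates and Overlap). *$X$ has a density that is positive on a bounded, connected, open set $\mathcal X\subset\mathbb R^k$ and zero elsewhere. On $\mathcal X$, each $\pi_g$, including $\pi_\infty$, is continuous and at least $\varepsilon>0$.*

**Assumption 2** (No Anticipation and Conditional Parallel Trends). *For $t<g$, $\mathbb E[Y_t(g)-Y_t(0)\mid X,G=g]=0$. For $t\ge2$, $\mathbb E[Y_t(0)-Y_{t-1}(0)\mid X,G]=\mu_t(X)$ for some function $\mu_t$.*

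In this design, Assumption 2 is equivalent to Assumptions 3 and 5 of CS with no anticipation. Write $\Delta_{g,t}=Y_t-Y_{g-1}$ and $m_{g,t}=\sum_{s=g}^t\mu_s$.

### 2.2 When does the propensity score protect the DR estimand?

Let $b=b(X)$ be a vector of linearly independent polynomials that includes the constant. We say that $p_{g,t}$ *is logit* if $\log o_{g,t}\in\operatorname{span}(b)$. Let $\gamma$ be the population logit coefficient of $G_g$ on $b$ among units with $G_g+R_t=1$. Let $\beta$ be the population least squares coefficient of $\Delta_{g,t}$ on $b$ among units with $R_t=1$. The probability limit of the CS estimator is
$$ATT_{dr}(g,t)=\mathbb E\left[\left(\frac{G_g}{P_g}-\frac{R_te^{b'\gamma}}{\mathbb E[R_te^{b'\gamma}]}\right)(\Delta_{g,t}-b'\beta)\right].$$
The event-study parameter is $\theta_{es}(e)=\sum_{g\le T-e}P(G=g\mid G\le T-e)\,ATT(g,g+e)$. Its DR estimand replaces $ATT$ with $ATT_{dr}$.

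Fix the distribution of $(X,G)$. We call an estimand *trend-robust* if it equals its target for all bounded $\mu_2,\dots,\mu_T$. This is the protection that a propensity score model is meant to add to an outcome regression.

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(i) $ATT_{dr}(g,t)$ is trend-robust if and only if $p_{g,t}$ is logit.*

*(ii) If $g<t$ and $p_{g,t-1}$, $p_{g,t}$ and $p_{t,t}$ are logit, then $p_{t,t}$ is constant.*

*(iii) The following are equivalent: (a) the DR estimands of $\theta_{es}(0)$ and $\theta_{es}(1)$ are both trend-robust; (b) every $p_{g,t}$ is logit; (c) $p_{2,2}$ is logit, and $G$ is independent of $X$ given $G>2$.*

Part (i) rules out accidental robustness, of the kind that least squares alone enjoys under linear odds. Part (iii) shows that averaging over groups does not remove the problem. Under compatible logits, every group after the first has the same covariate distribution as the never-treated.

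As an illustration, let $T=3$, $\mathcal X=(-1,1)$ and $b=(1,x)'$. Give groups $2$, $3$ and $\infty$ equal shares, with covariate densities proportional to $1$, $e^{ax}$ and $e^{-ax}$. This is a multinomial logit design, so all comparisons with the never-treated are trend-robust. The pooled comparison group in cell $(2,2)$ has density proportional to $\cosh(ax)$. By symmetry the fitted logit slope is zero, and $ATT_{dr}(2,2)$ reduces to unconditional DiD. If $\mu_2(x)=x^2$, its bias is
$$\frac{2\coth a}{a}-\frac{2}{a^2}-\frac23,$$
which is about $-0.13$ at $a=2$.

**Remark 1.** Comparisons with the never-treated are affected too. In a panel that ends at $T-1$, the never-treated score is $p_{g,T-1}$. By part (ii), the never-treated logits can be correct both before and after period $T$ is added only if the adoption hazard at $T$ does not depend on $X$.

## 3 General Working Models

Theorem 1 leaves open whether a better parametric model exists. We now maximize over all of them.

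An *adoption family* is a collection of positive functions $\pi_g(x;\eta)$ that sum to one and are real-analytic on $\mathcal X\times\mathcal H$, where $\mathcal H$ is an open Euclidean ball. Its *dimension* is the largest rank of the Jacobian of $\eta\mapsto(\pi_g(x_j;\eta))_{g,j}$, over all $\eta$ and all finite sets of points $x_j$. If $\eta$ is identified, this is the number of its components. The components may be shared across groups in any way.

A *$q$-parameter working model* is a set of functions $\{\Lambda(\cdot\,;\gamma):\gamma\in\Gamma\}$, where $\Gamma\subset\mathbb R^q$ is open and $\Lambda(x;\cdot)$ is continuously differentiable for each $x$. An adoption family is *$q$-compatible* if each cell has a $q$-parameter working model that contains $p_{g,t}(\cdot\,;\eta)$ for all $\eta$. Let $d^*(T,q)$ be the largest dimension of a $q$-compatible family.

### 3.1 How much selection can $q$ parameters accommodate?

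A natural candidate is the *linear-fractional* family built from $r$ basis functions,
$$\pi_g(x;\eta)=\frac{b(x)'\eta_g}{b(x)'\sum_h\eta_h},\qquad p_{g,t}(x;\eta)=\frac{b(x)'\eta_g}{b(x)'\left(\eta_g+\sum_{h>t}\eta_h\right)},\tag{3.1}$$
where the sums include $h=\infty$. After removing a common scale, each score has $2r-1$ parameters and the family has $rT-1$. The next theorem shows that this candidate is optimal.

**Theorem 2.** *Let $T\ge3$, $q\ge1$ and $r=\lceil q/2\rceil$.*

*(i) $rT-1\le d^*(T,q)\le r(T+1)$.*

*(ii) If $q$ is odd and $T>2q$, then*
$$d^*(T,q)=\frac{q+1}{2}\,T-1.$$

To see where the factor one half comes from, note that the scores involve both quotients, $\pi_g/S_t$, and differences, $\pi_g=S_{g-1}-S_g$. Apart from a common scale, a quotient saves parameters only when its numerator and denominator share a log-linear direction, as in a logit. We show that such a direction prevents any saving in the neighboring difference.

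**Corollary 1.** *If $T\ge2k+2$, a $q$-compatible family of dimension at least $(T-1)(k+1)$ exists if and only if $q\ge2k+1$.*

For example, take $k=6$ and $T=20$, so that a multinomial logit has 133 parameters. Seven-parameter logits are compatible on a family of dimension 25, by Theorem 1. The best seven-parameter models of any form reach exactly 79. Reaching 133 takes thirteen parameters per score.

### 3.2 Which models attain the bound?

**Theorem 3.** *Let $q=2r-1\ge3$ and $T>2q+4$, and consider a $q$-compatible family of dimension $rT-1$. Every $\eta_0$ outside a closed nowhere dense set has a neighborhood on which*
$$S_t(x;\eta)=c(x;\eta)\,\tilde b(x)'\sigma_t(\eta),\qquad 5\le t\le T-2,$$
*where $c>0$, $\sigma_t(\eta)\in\mathbb R^r$, and $\tilde b$ is a vector of $r$ functions that does not depend on $t$ or $\eta$. In particular, $p_{g,t}$ is a ratio of linear forms in $\tilde b$ whenever $6\le g\le t\le T-2$.*

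Maximality therefore forces the linear-fractional form. Some exception for the ends of the panel is needed: multiplying $\pi_2$ in (3.1) by a fixed positive analytic function, and renormalizing, changes neither parameter count.

**Remark 2.** Continuity of the covariates matters. With a discrete $X$, saturated models are always correct. With mixed covariates, Theorem 1(ii) and Theorems 2 and 3 apply within each stratum of the discrete ones. These results concern exact specification, and they place no limit on sieve estimators whose dimension grows with the sample.

## 4 Estimation and Inference

We use (3.1) with the denominator of $\pi_g$ fixed at one, which is a linear probability model for $G$. This gives up only $r-1$ of the $rT-1$ dimensions, and it keeps the parameters identified when timing happens to be independent of $X$.

**Assumption 3** (Random Sampling). *We observe $n$ independent copies of $(Y_1,\dots,Y_T,X,G)$.*

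Let $b$ be as in Section 2.2. Let $\phi$ be a positive, twice continuously differentiable function on $\mathbb R$ with $\phi(s)=1/s$ for $s\ge\varepsilon$.

**Algorithm 1.**

1. Regress $R_t$ on $b$ in the full sample to obtain $\hat\sigma$.
2. Among units with $R_t=1$, regress $\Delta_{g,t}$ on $b$ with weights $\phi(b'\hat\sigma)$ to obtain $\hat\beta$.
3. Let $\widehat{ATT}(g,t)$ be the average of $\Delta_{g,t}-b'\hat\beta$ in group $g$.

The algorithm does not use the dates at which the comparison units later adopt. To state its properties, define
$$Q=\mathbb E[bb'],\quad\sigma=Q^{-1}\mathbb E[bR_t],\quad\omega=\phi(b'\sigma),\quad\Omega=\mathbb E[R_t\omega bb'],$$
$$\beta^*=\Omega^{-1}\mathbb E[R_t\omega b\Delta_{g,t}],\quad\xi=\Delta_{g,t}-b'\beta^*,\quad\lambda=\Omega^{-1}\mathbb E[b\mid G=g].$$
Let $\rho=\mathbb E[R_t\dot\phi(b'\sigma)(\lambda'b)\xi b]$, where $\dot\phi$ is the derivative of $\phi$, and set
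$$\psi_{g,t}=\frac{G_g}{P_g}\big(\xi-ATT(g,t)\big)-R_t\omega(\lambda'b)\xi-\rho'Q^{-1}b\,(R_t-b'\sigma).$$

**Theorem 4.** *Let Assumptions 1–3 hold. Suppose that in each cell either (a) $m_{g,t}\in\operatorname{span}(b)$, or (b) $\pi_g,S_t\in\operatorname{span}(b)$. Then*
$$\sqrt n\big(\widehat{ATT}(g,t)-ATT(g,t)\big)=\frac1{\sqrt n}\sum_{i=1}^n\psi_{g,t,i}+o_p(1),$$
*and these quantities are jointly asymptotically normal with mean zero. Under (a), $\rho=0$. Under (b), $\omega\lambda'b=o_{g,t}/P_g$.*

Condition (b) holds in all cells at once on a family of dimension $(T-1)\dim b$. It also survives shortening the panel or merging adjacent periods. When both (a) and (b) hold, $\psi_{g,t}$ is the influence function that the CS estimator has when both of its nuisance models are correct. Aggregated parameters can be handled by the delta method, as in CS.

## 5 Conclusion

Generalized propensity scores cannot be modeled one cell at a time without restricting treatment timing. For logit models, the restriction excludes all selection on covariates after the first adoption date. For the best possible models it costs about half of the parameters, and ratios of linear forms attain this limit. A researcher who wants double robustness together with group-specific selection can use scores of that form, or derive larger score models from a joint model of adoption. For even $q$ or short panels, we have determined $d^*(T,q)$ only to within $\lceil q/2\rceil+1$.

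## Appendix A: Proofs of Main Results

We begin with notation and four lemmas for Theorems 2 and 3. Fix a $q$-compatible family of dimension $d$, and let $r=\lceil q/2\rceil$.

Let $\mathcal A$ be the ring of real-analytic functions on $\mathcal X\times\mathcal H$. Let $F$ be the field of quotients of analytic functions of $\eta$ alone. Let $\mathcal L$ be the ring of quotients whose numerator is in $\mathcal A$ and whose denominator is a nonzero analytic function of $\eta$. Thus $F$ consists of the elements of $\mathcal L$ that do not depend on $x$. Subspaces of $\mathcal L$ and their dimensions are taken over $F$.

Let $\mathcal D$ be the $F$-space of vector fields $\sum_ic_i\,\partial/\partial\eta_i$ with $c_i\in F$. It acts on $\mathcal L$ and is closed under $[E,D]=ED-DE$. Write $\mathcal Df=\{Df:D\in\mathcal D\}$ and $\operatorname{rk}f=\dim\mathcal Df$. Let $\operatorname{Ann}(f_1,f_2,\dots)$ be the space of $D$ with every $Df_i=0$. For positive $f\in\mathcal A$, $\operatorname{rk}f=\operatorname{rk}\log f$.

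Put $a_g=\pi_g/\pi_\infty$ and $s_t=S_t/\pi_\infty$, so that
$$s_T=1,\qquad a_g=s_{g-1}-s_g,\qquad o_{g,t}=a_g/s_t.$$
Define
$$\mathcal D_h=\operatorname{Ann}(a_{h+1},\dots,a_T)=\operatorname{Ann}(s_h,\dots,s_T),\qquad M_{g,t}=\mathcal D\log o_{g,t},$$
$$U_h=\mathcal D_h\log a_h,\qquad d_h=\dim U_h=\dim(\mathcal D_h/\mathcal D_{h-1}).$$
Since $\mathcal D_g$ annihilates $s_t$ for $t\ge g$, we have $U_g\subset M_{g,t}$ in every cell.

**Lemma A.1.** *We have $d=\sum_{h=2}^Td_h$ and $\dim M_{g,t}\le q$. In particular, $\operatorname{rk}a_g\le q$.*

**Proof.** A vector field annihilates $f$ exactly when it annihilates $f(x;\cdot)$ for every $x$, and finitely many of these linear conditions imply the rest. The rank over $F$ of an analytic matrix is its largest pointwise rank. Since $(a_g)$ and $(\pi_g)$ are analytic functions of each other, it follows that $d=\dim(\mathcal D/\mathcal D_1)=\sum_hd_h$.

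If $\dim M_{g,t}>q$, the same reasoning gives points $x_1,\dots,x_{q+1}$ such that $\eta\mapsto(p_{g,t}(x_j;\eta))_j$ has rank $q+1$ somewhere. Its image then has nonempty interior in $\mathbb R^{q+1}$. But it lies in a continuously differentiable image of an open subset of $\mathbb R^q$, which is a null set. Finally, $a_g=o_{g,T}$. $\square$

The next lemma uses the following special case of Ax (1971, Theorem 3): *if $u_1,\dots,u_N$ are real-analytic on $\mathcal X$ and linearly independent over $\mathbb Q$ modulo constants, then the field $\mathbb R(u_1,\dots,u_N,e^{u_1},\dots,e^{u_N})$ has transcendence degree at least $N$ over $\mathbb R$.*

**Lemma A.2.** *Let $f,\chi,\varphi_1,\dots,\varphi_l\in\mathcal A$ with $f>0$. Suppose that some $E\in\operatorname{Ann}(\chi,\varphi_1,\dots,\varphi_l)$ satisfies*
$$E\log f\in\Big(\sum_i\mathcal D\varphi_i\Big)\setminus F.$$
*Then $\mathcal Df\cap\mathcal D\chi=\{0\}$.*

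**Proof.** Let $u=E\log f$, $U=\sum_i\mathcal D\varphi_i$ and $B=\mathcal D\chi$. Let $A$ be the sum of $\mathcal D\log f$ and the span of all first and second $\eta$-derivatives of the $\varphi_i$. These three spaces are finite-dimensional. Each is mapped into itself by $E$. Indeed, whenever $E\varphi=0$,
$$ED\varphi=[E,D]\varphi,\qquad ED_1D_2\varphi=[E,D_1]D_2\varphi+D_1[E,D_2]\varphi,$$
and $ED\log f=[E,D]\log f+Du\in A$.

Suppose the conclusion fails. Then $f\alpha=\beta$ for some nonzero $\alpha\in A$ and $\beta\in B$. Since $u\notin F$, there are $x_1,x_2$ with $u(x_1;\cdot)\ne u(x_2;\cdot)$. Choose bases of $U$, $A$ and $B$. Each basis, written as a column $z$, satisfies $Ez=Cz$ for a matrix $C$ over $F$.

Choose $\eta_0$ such that $\alpha(\cdot\,;\eta_0)\not\equiv0$, $u(x_1;\eta_0)\ne u(x_2;\eta_0)$, and no denominator vanishes in $E$, in the bases, in the matrices $C$, or in the coordinates of $u$, $\alpha$ and $\beta$. This excludes only the zeros of finitely many nonzero analytic functions. Let $\eta(\tau)$, for small $|\tau|$, be the integral curve of $E$ through $\eta_0$.

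Along this curve each basis solves a linear differential equation whose coefficients do not depend on $x$. Hence $z(\cdot\,;\eta(\tau))=\Phi(\tau)z(\cdot\,;\eta_0)$ for a real matrix $\Phi(\tau)$. So $u$, $\alpha$ and $\beta$, evaluated at $\eta(\tau)$, stay in fixed finite-dimensional real spaces $U_0$, $A_0$ and $B_0$ of functions of $x$. Put
$$u_\tau=\log f(\cdot\,;\eta(\tau))-\log f(\cdot\,;\eta_0)=\int_0^\tau u(\cdot\,;\eta(v))\,dv\in U_0.$$
Because $f=\beta/\alpha$, both $u_\tau$ and $e^{u_\tau}$ lie in the field generated over $\mathbb R$ by $U_0$, $A_0$ and $B_0$. This field has finite transcendence degree.

The function $\tau\mapsto u_\tau(x_1)-u_\tau(x_2)$ has nonzero derivative at zero, so its values fill an interval. For any $N$ we can therefore choose $\tau_1,\dots,\tau_N$ at which its values are linearly independent over $\mathbb Q$. The $u_{\tau_j}$ are then linearly independent over $\mathbb Q$ modulo constants. For large $N$ this contradicts Ax's theorem. $\square$

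**Lemma A.3.** *If $d_g>r$, then $\sum_{h=g}^Td_h\le\frac q2(T-g+3)$.*

**Proof.** For $h\ge g$ let $\mathcal D_h'=\mathcal D_h\cap\operatorname{Ann}(a_g)$, so that $\mathcal D'_g=\mathcal D_{g-1}$. For $h>g$ let $d'_h=\dim(\mathcal D'_h/\mathcal D'_{h-1})=\dim\mathcal D'_ha_h\le q$. Then
$$\sum_{h=g}^Td_h=\dim(\mathcal D/\mathcal D_{g-1})=\operatorname{rk}a_g+\sum_{h=g+1}^Td'_h.\tag{A.1}$$
We claim that if $g<h<T$ and $d'_h>q/2$, then $d'_h+d'_{h+1}\le q$.

For $D\in\mathcal D'_h$ we have $D\log o_{g,h-1}=-D\log s_{h-1}=-Da_h/s_{h-1}$. Thus $\mathcal D'_h\log s_{h-1}$ is a subspace of $M_{g,h-1}$ of dimension $d'_h$. The space $U_g$ also lies in $M_{g,h-1}$, so the two intersect in dimension at least
$$d_g+d'_h-q\ \ge\ (\lceil q/2\rceil+1)+(\lfloor q/2\rfloor+1)-q=2.$$
Hence some $E\in\mathcal D'_h$ has $E\log s_{h-1}\in U_g\setminus F$. Lemma A.2, with $f=s_{h-1}$, $\chi=s_h$ and $\varphi_1=\log a_g$, gives $\mathcal Ds_{h-1}\cap\mathcal Ds_h=\{0\}$.

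Therefore $Da_h=0$ implies $Ds_h=0$. On $\mathcal D'_{h+1}$ we have $Ds_h=Da_{h+1}$, so the kernel of $D\mapsto Da_h$ on $\mathcal D'_{h+1}$ is $\mathcal D'_{h-1}$. It follows that $d'_h+d'_{h+1}\le\operatorname{rk}a_h\le q$, as claimed.

Now go through $h=g+1,\dots,T$ in order, pairing an unpaired $h<T$ with $h+1$ whenever $d'_h>q/2$. Each pair contributes at most $q$. Each remaining index contributes at most $q/2$, except that $T$ may contribute $q$. So $\sum_{h>g}d'_h\le\frac q2(T-g+1)$, and (A.1) gives the result. $\square$

Let $Z_h=\sum_{t=h}^T\mathcal D\log s_t$. Call group $h$ *plain* if $U_h\cap Z_h\subset F$.

**Lemma A.4.** *Let $q=2r-1$.*

*(i) If $h$ is plain and $d_h=r$, then $\sum_{j=h}^Td_j\le r(T-h+2)-1$.*

*(ii) If four consecutive groups all have $d_j=r$, at least one of them is plain.*

**Proof.** (i) Let $N=T-h+1$. The map
$$\mathcal D\to\bigoplus_{t=h}^TM_{h,t}/U_h,\qquad D\mapsto(D\log o_{h,t}+U_h)_t\tag{A.2}$$
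has rank at most $N(r-1)$. Let $\mathcal K\supset\mathcal D_h$ be its kernel. For $D\in\mathcal K$,
$$D\log s_t=D\log o_{h,T}-D\log o_{h,t}\in U_h\cap Z_h\subset F.$$
We thus have a map
$$\mathcal K\to F^{N-1},\qquad D\mapsto(D\log s_t)_{t=h}^{T-1},\tag{A.3}$$
whose kernel is $\mathcal D_h$. Hence $\dim(\mathcal D/\mathcal D_{h-1})\le N(r-1)+(N-1)+r=r(N+1)-1$.

(ii) If $j$ is not plain, some $E\in\mathcal D_j$ has $E\log a_j\in Z_j\setminus F$. Apply Lemma A.2 with $f=a_j$, $\chi=s_j$, and the functions $\log s_t$, $t\ge j$, as the $\varphi_i$. It gives $\mathcal Da_j\cap\mathcal Ds_j=\{0\}$. Since $s_{j-1}=a_j+s_j$, we get $\operatorname{Ann}(s_{j-1})=\operatorname{Ann}(a_j,s_j)$. As $\mathcal D_j\subset\operatorname{Ann}(s_j)$, this implies
$$\operatorname{rk}s_{j-1}\ge\operatorname{rk}s_j+d_j.$$
If $h,\dots,h+3$ all have $d_j=r$ and none is plain, then $\operatorname{rk}s_h\ge3r$. But $\mathcal D\log s_h\subset M_{h,h}+M_{h,T}$, and both summands contain $U_h$. So $\operatorname{rk}s_h\le2q-r=3r-2$, a contradiction. $\square$

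We now prove the results of the main text in order.

**Proof of Theorem 1.** (i) Write $S=S_t$, $o=o_{g,t}$, $w=e^{b'\gamma}$ and $c=P_g/\mathbb E[Sw]$. The coefficient $\gamma$ exists and is unique because, under Assumption 1, the negative population log-likelihood is strictly convex and coercive. Let $\Pi$ be the orthogonal projection onto $\operatorname{span}(b)$ in $L^2(S\,dP_X)$. By Assumption 2, the bias of $ATT_{dr}(g,t)$ is $B_{g,t}(m_{g,t})$, where
$$B_{g,t}(m)=P_g^{-1}\,\mathbb E[S(o-cw)(m-\Pi m)].$$
If $p_{g,t}$ is logit, then $w=o$ and $c=1$, so $B_{g,t}\equiv0$.

Conversely, suppose $B_{g,t}$ vanishes on all bounded functions. Taking $m=L:=o-cw$ shows that $L\in\operatorname{span}(b)$. Put $\kappa=c-1$ and $\langle f_1,f_2\rangle=\mathbb E[Sf_1f_2/(1+w)]$. The logit first-order condition says that $o-w=\kappa w+L$ is orthogonal to $\operatorname{span}(b)$ in this inner product. Hence
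$$\kappa\langle w,1\rangle+\langle L,1\rangle=0,\qquad\kappa\langle w,L\rangle+\langle L,L\rangle=0.$$
The definition of $c$ gives $\langle1+w,L\rangle=\mathbb E[SL]=0$, so $\langle w,L\rangle=-\langle1,L\rangle=\kappa\langle w,1\rangle$. Therefore $\kappa^2\langle w,1\rangle+\langle L,L\rangle=0$. This forces $\kappa=0$ and $L=0$, that is, $o=w$.

(ii) Since $S_{t-1}=S_t+\pi_t$, we have $o_{g,t}/o_{g,t-1}=1+o_{t,t}$. If all three scores are logit, then $e^{f_1}=1+e^{f_2}$ on $\mathcal X$ for polynomials $f_1$ and $f_2=\log o_{t,t}$. The identity extends to $\mathbb C^k$. A nonconstant $f_2$ takes every complex value there, including one that makes the right side zero. The left side has no zeros, so $f_2$ is constant.

(iii) Assume (a) and fix $e\in\{0,1\}$. If only $\mu_s$ is nonzero, where $2\le s\le T-e$, the bias for $\theta_{es}(e)$ is a combination with positive weights of $B_{g,g+e}(\mu_s)$ over $\max(2,s-e)\le g\le s$. Induction on $s$ gives $B_{s,s+e}\equiv0$. By (i), all $p_{g,g}$ and $p_{g,g+1}$ are logit. By (ii) with $g=t-1$, the hazards $p_{t,t}$ are constant for $t\ge3$, which gives (c). Under (c), each $o_{2,t}$ is a constant multiple of $o_{2,2}$ and all other odds are constant, which gives (b). Finally, (b) implies (a) by (i). $\square$

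**Proof of Theorem 2.**

**Part 1: The lower bound.** In (3.1) take $b=(1,x_1,\dots,x_1^{r-1})'$, where $x_1$ is the first coordinate of $x$, and write $\ell_g=b'\eta_g$. Let $\mathcal H\subset\mathbb R^{rT}$ be a small ball around the point where all $\ell_g\equiv1$. Normalizing the constant term of each denominator gives working models with $2r-1\le q$ parameters; if $q$ is even, add a redundant one.

Choose $\eta$ such that $\ell_\infty$ has degree $r-1$ and is coprime to $\ell_T$. A tangent direction that leaves all $\pi_g$ unchanged satisfies $\dot\ell_g\ell_\infty=\ell_g\dot\ell_\infty$ for all $g$. Taking $g=T$ shows that $\ell_\infty$ divides $\dot\ell_\infty$, so $\dot\ell_\infty=c\ell_\infty$ for a constant $c$. Then $\dot\ell_g=c\ell_g$ for all $g$. These directions form a line, so the dimension is $rT-1$. The same argument applies to $b=(1,x')'$ with $r=k+1$.

**Part 2: The general upper bound.** If all $d_h\le r$, then $d\le r(T-1)\le rT-1$, and both claims hold. Otherwise let $g$ be the first group with $d_g>r$. By Lemma A.3,
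$$d\le r(g-2)+\tfrac q2(T-g+3)\le r(T+1).$$

**Part 3: The exact value.** Let $q=2r-1$ and keep this $g$. If some $h<g$ is plain with $d_h=r$, Lemma A.4(i) gives
$$d\le r(h-2)+r(T-h+2)-1=rT-1.\tag{A.4}$$
If there is no such $h$, Lemma A.4(ii) gives $\sum_{h<g}d_h\le r(g-2)-\lfloor(g-2)/4\rfloor$. When $g=T$, adding $d_T\le q$ yields
$$d\le rT-1-\lfloor(T-2)/4\rfloor.\tag{A.5}$$
When $g<T$, Lemma A.3 and $\lfloor(g-2)/4\rfloor\ge(g-5)/4$ yield
$$d\le r(T+1)-\frac{2T-g+1}{4}\le r(T+1)-\frac{T+2}{4}.\tag{A.6}$$
For $T>2q=4r-2$ the right side of (A.6) is less than $rT$. Since $d$ is an integer, $d\le rT-1$ in every case. $\square$

**Proof of Corollary 1.** If $q\le2k$, then $d^*(T,q)\le k(T+1)<(T-1)(k+1)$, because $T>2k+1$. If $q\ge2k+1$, then $d^*(T,q)\ge(k+1)T-1$. $\square$

**Proof of Theorem 3.**

**Part 1: The $s_t$ can be varied separately.** Since $r\ge2$ and $T>4r+2$, the bound $r(T-1)$ and the bounds (A.5) and (A.6) are all below $rT-1$. So some $h<g$ is plain with $d_h=r$. Take the first such $h$. Equality in (A.4) forces $d_j=r$ for all $j<h$, so $h\le5$ by Lemma A.4(ii). It also forces equality in Lemma A.4(i). Thus $\dim M_{h,t}=q$ for $t\ge h$, the maps (A.2) and (A.3) are onto, and $U_h\cap Z_h=F$.

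Write $U_h=F\oplus U^\circ$. As $U^\circ\cap Z_h=\{0\}$, there is a linear projection $\mathsf P$ of $\mathcal L$ that has kernel $U^\circ$ and is the identity on $Z_h$. Let $N_t=\mathsf PM_{h,t}$. This space contains $F$ and has dimension $r$, and $\mathsf P$ induces an isomorphism from $M_{h,t}/U_h$ to $N_t/F$. With $\nu_t(D)=-\mathsf P(D\log o_{h,t})\in N_t$, we have
$$D\log s_t=\nu_t(D)-\nu_T(D),\qquad t\ge h.\tag{A.7}$$
Because (A.2) is onto, the $\nu_t(D)$ can be prescribed modulo $F$, and we may take $\nu_T(D)\in F$. Because (A.3) is onto, any remaining discrepancies in the $D\log s_t$, which lie in $F$, can be removed. Writing $V_t=s_tN_t$, we conclude:

$(*)$ For any $v_t\in V_t$, $h\le t\le T-1$, some $D$ has $Ds_t=v_t$ for all these $t$.

**Part 2: The spaces $V_h,\dots,V_{T-2}$ coincide.** Suppose $V_{j-1}\ne V_j$ for some $h<j\le T-2$. Then $W=(V_{j-1}+V_j)/a_j$ has dimension at least $r+1$. By $(*)$, $W\subset\mathcal D\log a_j$ and $W+N_{T-1}\subset M_{j,T-1}$. So $W\cap N_{T-1}$ has dimension at least $2r+1-q=2$, and it contains some $\nu\notin F$.

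By $(*)$, choose $E$ with $E\log s_{T-1}=\nu$ and $Es_t=0$ for $h\le t\le T-2$. Lemma A.2, with $f=s_{T-1}$, $\chi=s_{T-2}$ and $\varphi_1=\log a_j$, implies $V_{T-1}\cap V_{T-2}=\{0\}$. By $(*)$ again, $\mathcal Da_{T-1}\supset V_{T-2}+V_{T-1}$. The latter has dimension $2r>q$, contradicting Lemma A.1. Call the common space $V$.

**Part 3: Integration.** The functions $s_h,\dots,s_{T-2}$ belong to $V$, and there are at least $T-6\ge r$ of them. They span $V$. Otherwise they would be dependent, say $s_t=\sum_{j\ne t}c_js_j$ with $c_j\in F$. Applying a $D$ from $(*)$ with $Ds_t=v$ and $Ds_j=0$ for $j\ne t$ would put every $v\in V$ in their span.

Let $z$ be a column of $r$ of these functions that forms a basis of $V$. By (A.7),
$$\partial z/\partial\eta_i=\lambda_iz+C_iz,$$
where $\lambda_i=-\nu_T(\partial/\partial\eta_i)\in\mathcal L$ is a scalar and $C_i$ is a matrix over $F$. Take a ball around $\eta_0$ on which no denominator vanishes in the $\lambda_i$, the $C_i$, or the coordinates of the $s_t$ in this basis. Such a ball exists for all $\eta_0$ outside a closed nowhere dense set. Integrating along segments from $\eta_0$ gives
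$$z(x;\eta)=c_0(x;\eta)\,\Phi(\eta)\,z(x;\eta_0),$$
with $c_0>0$ and $\Phi(\eta)$ a real matrix. The claim follows with $\tilde b=z(\cdot\,;\eta_0)$ and $c=\pi_\infty c_0$. $\square$

**Proof of Theorem 4.** By Assumption 2,
$$\mathbb E[\xi\mid G=g]=ATT(g,t)+P_g^{-1}\mathbb E[\pi_g(m_{g,t}-b'\beta^*)].$$
Under (a), $b'\beta^*=m_{g,t}$, so the last term is zero. Moreover $\mathbb E[R_t\xi\mid X]=0$, so $\rho=0$. Under (b), $\omega=1/S_t$, and the normal equations become $\mathbb E[b(m_{g,t}-b'\beta^*)]=0$. The last term again vanishes, because $\pi_g\in\operatorname{span}(b)$. In this case $\Omega=Q$ and $\lambda'b=\pi_g/P_g$.

Let $\mathbb E_n$ denote the sample mean. We have $\hat\sigma-\sigma=Q^{-1}\mathbb E_n[b(R_t-b'\sigma)]+o_p(n^{-1/2})$. Since $b$ is bounded, $\mathbb E[\xi^2]<\infty$ and $\mathbb E[R_t\omega b\xi]=0$, a Taylor expansion of the weights gives
$$\hat\beta-\beta^*=\Omega^{-1}\Big(\mathbb E_n[R_t\omega b\xi]+\mathbb E[R_t\dot\phi(b'\sigma)\xi bb'](\hat\sigma-\sigma)\Big)+o_p(n^{-1/2}).$$
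Substituting into
$$\widehat{ATT}(g,t)-ATT(g,t)=\frac{\mathbb E_n[G_g(\xi-ATT(g,t))]-\mathbb E_n[G_gb]'(\hat\beta-\beta^*)}{\mathbb E_n[G_g]}$$
gives the stated representation. Joint normality follows from the multivariate central limit theorem. $\square$
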